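# Policy Improvement for Decision-Aware Actor-Critic: A Short Proof by Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-aware actor-critic methods train the actor and the critic on a common lower bound on the return. The main guarantee of Vaswani, Kazemi, Babanezhad and Le Roux (2023) is a threshold on the critic error that determines when this bound certifies policy improvement, for arbitrary parameterizations. We give a short, self-contained proof. After measuring the policy change in units of the trade-off parameter $c$, the bound converges to a single quadratic, and completing the square gives the threshold. The argument uses one derivative of the parameterization and never differentiates the conjugate mirror map. It proves sufficiency exactly as stated, and necessity at leading order as $c\to0$, the regime of the original proof. Two-armed bandit examples show that unrestricted necessity is false. We also prove the underlying lower bound and a corrected form of the accompanying convergence guarantee.

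## 1 Introduction

In reinforcement learning, actor-critic methods update a policy using a learned estimate of the gradient of its return. Since the estimate is inexact, a basic question is how much error the update can tolerate. For exact gradients, Vaswani et al. [11] obtained surrogates that lower-bound the return under any policy parameterization. Vaswani, Kazemi, Babanezhad and Le Roux [12] extended this bound to include a critic. Their main result [12, Prop. 2] is a criterion for the extended bound to be positive, and hence to certify improvement.

To our knowledge, theirs is the only proof of this criterion. It derives the lower bound by inverting the gradient of the mirror map. It then expands three composite functions to second order in the policy parameters, which introduces the Hessian of every coordinate of the policy. The critic term needs a separate expansion of the conjugate mirror map and a theorem of Gorni [4] on its Hessian. We show that these steps can be avoided, and make the following contributions.

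**A short proof of the improvement criterion**: In Sec. 3, we express the actor and critic terms through one convex function and rescale it. In Sec. 4.1, we obtain the criterion from the limit of this function. The parameterization enters only through the range of its Jacobian. One elementary lemma both evaluates the critic term and excludes large policy changes. No result of [12] or [4] is used.

**Convergence guarantee**: In Sec. 4.2, we recover the convergence bound [12, Prop. 3] by summing the lower bound over iterations. The printed statement and its proof use different step-sizes for a reference point. We prove the bound for the step-size used in that proof, with the same constants.

**Limits of the original statements**: In Sec. 5, we show that the "only if" in [12, Prop. 2] is false when read literally, and that the qualifications in our version cannot be dropped. We also show that the convergence bound can fail for the printed step-size.

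## 2 Problem Formulation

We use the setting of [12]. A policy in a discounted Markov decision process is described by a vector $\pi$ in a convex set $\mathcal X\subseteq\mathbb R^m$, such as its action probabilities or its logits. Its return is $J(\pi)$, and $\pi^*$ is an optimal policy. A model $\theta\mapsto\pi(\theta)$ with $n$ parameters determines the set $\Pi\subseteq\mathcal X$ of realizable policies, which need not be convex.

**Mirror map**: The mirror map $\Phi$ is strictly convex on $\mathcal X$ and equals $+\infty$ elsewhere. Its Bregman divergence is $D_\Phi$ and its conjugate is $\Phi^*$ (see App. A). We fix $\eta>0$ such that $J+\frac1\eta\Phi$ is convex. The current policy $\pi_t=\pi(\theta_t)$ is an interior point of $\mathcal X$ at which $J$ and $\Phi$ are differentiable. All our proofs allow $\Phi$ to depend on $t$.

**Critic**: The critic supplies an estimate $g$ of $\nabla J(\pi_t)$, with error $\delta:=\nabla J(\pi_t)-g$. We omit the index $t$ from such quantities. The vector $g$ is arbitrary, so the results cover every critic parameterization and training procedure.

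## 3 Methodology

We first recall the joint objective (Sec. 3.1), and then describe the change of variables behind our proof (Sec. 3.2).

### 3.1 The decision-aware lower bound

For $c>0$, let $\frac1\zeta:=\frac1\eta+\frac1c$. The actor surrogate and the critic loss are

$$
\ell_t(\theta):=\langle g,\pi(\theta)-\pi_t\rangle-\frac1\zeta D_\Phi(\pi(\theta),\pi_t),
\qquad
\epsilon_t:=\frac1c D_{\Phi^*}\big(\nabla\Phi(\pi_t)-c\delta,\nabla\Phi(\pi_t)\big).
$$

Each iteration of the algorithm in [12] fits the critic, and then obtains $\theta_{t+1}$ by $m_a$ gradient ascent steps on $\ell_t$ starting from $\theta_t$. It is justified by the following bound, proved in App. B.

**Proposition 1.** *For every $\theta$ and every $c>0$,*

$$
J(\pi(\theta))-J(\pi_t)\ \ge\ B(\theta,c):=\ell_t(\theta)-\epsilon_t. \tag{I}
$$

This is inequality (I) of [12]. It rests on a Bregman form of Young's inequality, which also appears in [9, Lemma 3.2]. We derive it from a standard identity: the divergence in the critic loss is the conjugate of the divergence in the surrogate. Precisely,

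$$
h(u):=D_\Phi(\pi_t+u,\pi_t)
\quad\text{satisfies}\quad
h^*(v)=D_{\Phi^*}\big(\nabla\Phi(\pi_t)+v,\nabla\Phi(\pi_t)\big). \tag{1}
$$

Unlike the derivation in [12], this does not require $c\delta$ to be small.

### 3.2 Rescaling the lower bound

Set $w:=(\pi(\theta)-\pi_t)/c$ and $h_c(w):=h(cw)/c^2$. By (1), we have the exact identity

$$
\frac{B(\theta,c)}{c}=\langle g,w\rangle-\Big(1+\frac c\eta\Big)h_c(w)-\sup_{z\in\mathbb R^m}\big\{\langle-\delta,z\rangle-h_c(z)\big\}. \tag{2}
$$

The mirror map now appears only through $h_c$, which tends to a quadratic as $c\to0$. The parameterization appears only through $w$, so a first derivative is enough to handle it.

The function $h_c$ is the second-order difference quotient of convex analysis. Its behaviour under conjugation is classical [2, 4, 10]. We prove what we need directly (Lemma 1), using the convexity argument that Hjort and Pollard [5, Lemma 2] employ to localize minimizers.

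## 4 Theoretical Guarantees

We state the improvement criterion in Sec. 4.1 and the convergence bound in Sec. 4.2. Both are proved in App. C.

### 4.1 Conditions for policy improvement

Assume that $\pi(\cdot)$ is differentiable at $\theta_t$ with Jacobian $P\in\mathbb R^{m\times n}$, and that $\Phi$ is twice differentiable at $\pi_t$ with invertible Hessian $H$. These assumptions are needed to write down the criterion of [12]. For action probabilities or logits, one can first remove the redundant coordinate in each state. Define

$$
b:=P^{\mathsf T}g,\qquad \tilde H:=P^{\mathsf T}HP,\qquad
\Delta:=\langle b,\tilde H^\dagger b\rangle-\langle\delta,H^{-1}\delta\rangle,
$$

where $\dagger$ denotes the pseudo-inverse. The condition in [12, Prop. 2] is $\Delta>0$. For the tabular parameterization $\pi(\theta)=\theta$, it reads $\langle g,H^{-1}g\rangle>\langle\delta,H^{-1}\delta\rangle$.

Call the parameterization *regular* at $\theta_t$ if every tangent vector of $\Pi$ at $\pi_t$ lies in the range of $P$. Tabular, linear and log-linear models are regular, as is any model with surjective Jacobian (App. A).

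**Proposition 2 (main result).** *For any policy representation and any policy or critic parameterization, the following hold.*

*(a) **Sufficiency.** As $c\downarrow0$,*

$$
\frac{B(\theta_t+c\tilde H^\dagger b,\,c)}{c}\longrightarrow\frac\Delta2 .
$$

*Hence, if $\Delta>0$, this step makes the right side of (I) positive and strictly increases $J$, for all sufficiently small $c$.*

*(b) **Necessity at leading order.** Let $\theta(c)$ be any family of parameters. If $\theta(c)-\theta_t=O(c)$, or if the parameterization is regular at $\theta_t$, then*

$$
\limsup_{c\downarrow0}\frac{B(\theta(c),c)}{c}\le\frac\Delta2 .
$$

*(c) **Global necessity.** If $\Phi$ is quadratic on $\mathbb R^m$ and $\pi(\cdot)$ is affine, then $B(\theta,c)\le c\Delta/2$ for all $\theta$ and all $c>0$. In this case, some pair $(\theta,c)$ has $B(\theta,c)>0$ if and only if $\Delta>0$.*

Part (a) is the full "if" direction of [12, Prop. 2]. The idea of sending $c$ to zero comes from that paper, as does the use of $\tilde H^\dagger b$, which is a natural gradient direction [1, 6].

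For the converse, the argument in [12] identifies $c\Delta/2+o(c)$ as the best value of the bound, attained by a step of size $O(c)$. Parts (a) and (b) establish this among such steps, for every differentiable parameterization. In particular, *steps of size $O(c)$ can certify an improvement of order $c$ if and only if $\Delta>0$.* For regular parameterizations, no restriction on the step is needed:

$$
\sup_\theta B(\theta,c)=\frac{c\Delta}{2}+o(c).
$$

This includes parameters far from $\theta_t$, which a Taylor expansion in $\theta$ does not control.

Parts (a) and (c) give an equivalence that involves no limit. Given $g,\delta,H$ and $P$, *a pair with $B(\theta,c)>0$ exists for every mirror map and parameterization having these derivatives if and only if $\Delta>0$.*

Read literally, [12, Prop. 2] also asserts that for each fixed mirror map and parameterization, $\Delta\le0$ rules out every pair $(\theta,c)$. We do not prove this assertion, because it is false (Proposition 4).

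### 4.2 Convergence of the algorithm

We now allow an arbitrary critic error. Let $\ell_t^*:=\sup_\theta\ell_t(\theta)$, and let $e_t:=\ell_t^*-\ell_t(\theta_{t+1})$ be the error of the inner loop. Assuming as in [12] that the maximum is attained, denote the mirror ascent update with step-size $s$ by

$$
\bar\pi^{\,s}_{t+1}\in\arg\max_{\pi\in\Pi}\Big\{\langle g,\pi-\pi_t\rangle-\frac1sD_\Phi(\pi,\pi_t)\Big\}.
$$

**Proposition 3.** *Suppose that each $\ell_t$ is $L$-smooth on $\mathbb R^n$ and satisfies the Polyak–Łojasiewicz (PL) condition with constant $\mu$, and that the inner loop uses step-size $1/L$. Then $e_t\le e^{-\mu m_a/L}\,\ell_t^*$. For an independent index $\mathcal R$ uniform on $\{0,\dots,T-1\}$,*

$$
\mathbb E\left[\frac{G_{\mathcal R}}{\zeta^2}\right]\le\frac1{\zeta T}\left[J(\pi^*)-J(\pi_0)+\sum_{t=0}^{T-1}\mathbb E[\epsilon_t+e_t]\right] \tag{3}
$$

*holds in both of the following cases:*

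*(a) $G_t=D_\Phi(\bar\pi^{\,\zeta/2}_{t+1},\pi_t)$, for arbitrary $\Pi$;*

*(b) $G_t=D_\Phi(\pi_t,\bar\pi^{\,\zeta}_{t+1})$, if $\Pi$ is convex and $\Phi$ is differentiable on $\Pi$.*

The proof of [12, Prop. 3] uses the step-size $\zeta/2$, as in (a). Its printed statement has $G_t=D_\Phi(\bar\pi^{\,\zeta}_{t+1},\pi_t)$. That version follows from (b) for quadratic $\Phi$ and convex $\Pi$, but fails in general (Proposition 5).

Compared to [12], we need no dual iterate or Bregman projection. We bound the average of $\ell_t^*$ and then compare $\ell_t^*$ with $G_t$. For exact gradients, $\ell_t^*$ is a multiple of the forward-backward stationarity measure used by Fatkhullin and He, who make a similar comparison across two step-sizes [3, Lemma 4.2].

## 5 Instantiating the guarantees on bandit examples

We use two-armed bandits to show that the qualifications above are needed. The calculations are in App. D.

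### 5.1 Direct representation

Let the arms have rewards $1$ and $0$, and represent a policy by the probability $p\in(0,1)$ of the first arm. Then $J(p)=p$ and $\delta=1-g$. Take $\Phi(p)=p\log p+(1-p)\log(1-p)$. Since $J$ is linear, every $\eta$ is admissible, and we set $\eta=20$.

**Proposition 4.** *The right side of (I) can be positive when $\Delta\le0$, in each of three ways.*

*(a) **Large $c$.** For $p(\theta)=\theta$, $\theta_t=\frac1{10}$ and $g=\frac13$, we have $\Delta<0$ and $B(\frac12,20)>0$.*

*(b) **Non-regular model.** For $p(\theta)=1/(1+e^{-\theta^3})$, $\theta_t=0$ and $g=\frac23$, we have $\Delta<0$. Yet there are $\theta(c)\to\theta_t$ with $B(\theta(c),c)>0$ for all small $c$.*

*(c) **Equality.** For $p(\theta)=\theta$, $\theta_t=\frac1{10}$ and $g=\frac12$, we have $\Delta=0$ and $\sup_\theta B(\theta,c)>0$ for all small $c$.*

### 5.2 Softmax representation

Now give the arms equal rewards, so that $J$ is constant. Represent a policy by the difference $z\in\mathbb R$ of its logits, with the tabular parameterization.

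**Proposition 5.** *Let $\Phi(z)=z^2-\cos z$, $z_0=0$, $g=6+\sin3$, $\eta=11$, $c=\frac{11}{10}$ and $T=1$. The hypotheses of Proposition 3 hold, but for large $m_a$ inequality (3) fails with $G_t=D_\Phi(\bar\pi^{\,\zeta}_{t+1},\pi_t)$.*

## 6 Discussion

We derived the improvement criterion of [12] by maximizing one quadratic over the range of the policy Jacobian. This explains why the curvature of the parameterization is absent from the criterion. It also shows what the criterion can miss: improvements that need a large $c$, and directions of the policy class that the Jacobian does not detect. A critic that fails the test $\Delta>0$ may therefore still certify an improvement, which is relevant when choosing $c$ adaptively.

## References

[1] S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 10, 1998.

[2] J.-P. Crouzeix. A relationship between the second derivatives of a convex function and of its conjugate. *Mathematical Programming*, 13, 1977.

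[3] I. Fatkhullin and N. He. Taming nonconvex stochastic mirror descent with general Bregman divergence. *AISTATS*, 2024. arXiv:2402.17722.

[4] G. Gorni. Conjugation and second-order properties of convex functions. *Journal of Mathematical Analysis and Applications*, 158, 1991.

[5] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

[6] S. Kakade. A natural policy gradient. *NeurIPS*, 2001.

[7] H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

[8] B. T. Polyak. Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.*, 3, 1963.

[9] H. Ou, P. Latafat and A. Themelis. Linesearch-free adaptive Bregman proximal gradient for convex minimization under local relative smoothness. arXiv:2508.01353, 2025.

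[10] R. T. Rockafellar. Generalized second derivatives of convex functions and saddle functions. *Transactions of the AMS*, 322:51–77, 1990.

[11] S. Vaswani, O. Bachem, S. Totaro, R. Müller, S. Garg, M. Geist, M. C. Machado, P. S. Castro and N. Le Roux. A general class of surrogate functions for stable and efficient reinforcement learning. *AISTATS*, 2022. arXiv:2108.05828.

[12] S. Vaswani, A. Kazemi, R. Babanezhad and N. Le Roux. Decision-aware actor-critic with function approximation and theoretical guarantees. *NeurIPS*, 2023. arXiv:2305.15249.

---

# Supplementary material

**Organization of the Appendix.** App. A collects definitions. Apps. B, C and D contain the proofs for Secs. 3, 4 and 5.

## A Definitions

- **[Bregman divergence]** $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. In particular, the function $h$ in (1) is convex and nonnegative, with $h(0)=0$.

- **[Conjugate]** $f^*(v):=\sup_u\{\langle v,u\rangle-f(u)\}$, which may equal $+\infty$.

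- **[Local norms]** $\|w\|^2:=\langle w,Hw\rangle$ and $\|v\|_*^2:=\langle v,H^{-1}v\rangle$. These are dual norms, since an invertible Hessian of a convex function is positive definite.

- **[Smoothness and PL]** The function $\ell_t$ is $L$-smooth if its gradient is $L$-Lipschitz. It satisfies the PL condition with constant $\mu\in(0,L]$ if $\frac12\|\nabla\ell_t(\theta)\|_2^2\ge\mu\,(\ell_t^*-\ell_t(\theta))$ for all $\theta$.

- **[Tangent vector]** A tangent vector of $\Pi$ at $\pi_t$ is a limit $w=\lim_k(\pi(\theta^k)-\pi_t)/c_k$ with $c_k\downarrow0$. Clearly $w\in\operatorname{range}P$ if the model is affine or $P$ is surjective. The same holds if $\pi(\theta)=F(A\theta)$ for a matrix $A$ and a diffeomorphism $F$, as for log-linear policies. Indeed, applying $F^{-1}$ to the sequence gives $\nabla F(A\theta_t)^{-1}w\in\operatorname{range}A$.

## B Proofs for Sec. 3

**Proof of (1) and Proposition 1.** Let $y:=\nabla\Phi(\pi_t)$. The supremum defining $\Phi^*(y)$ is attained at $\pi_t$, so $\Phi^*(y)=\langle y,\pi_t\rangle-\Phi(\pi_t)$ and $\nabla\Phi^*(y)=\pi_t$. Therefore

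$$
h^*(v)=\sup_\pi\big\{\langle y+v,\pi-\pi_t\rangle-\Phi(\pi)+\Phi(\pi_t)\big\}
=\Phi^*(y+v)-\Phi^*(y)-\langle\pi_t,v\rangle,
$$

which is (1). For any $\pi=\pi_t+u\in\mathcal X$, convexity of $J+\frac1\eta\Phi$ and the definition of $h^*$ give, respectively,

$$
J(\pi)-J(\pi_t)\ge\langle g,u\rangle+\langle\delta,u\rangle-\frac{h(u)}\eta,
\qquad
\langle\delta,u\rangle\ge-\frac{h(u)+h^*(-c\delta)}c .
$$

Substituting the second inequality into the first proves (I). ∎

## C Proofs for Sec. 4

### C.1 Proof of Proposition 2

Since $h(u)=\frac12\|u\|^2+o(\|u\|^2)$, we have $h_c\to\frac12\|\cdot\|^2$ uniformly on bounded sets as $c\downarrow0$. The following lemma shows that only bounded sets matter.

**Lemma 1.** *Let $v\in\mathbb R^m$ and $R>2\|v\|_*$. For all sufficiently small $c$, we have $\langle v,w\rangle<h_c(w)$ whenever $\|w\|\ge R$.*

*Proof.* On the sphere $\|w\|=R$ we have $\langle v,w\rangle\le R\|v\|_*<R^2/2$, and $h_c\to R^2/2$ uniformly. So the inequality holds on the sphere for small $c$. It extends outward because $h_c(\lambda w)\ge\lambda h_c(w)$ for $\lambda\ge1$, by convexity and $h_c(0)=0$. ∎

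**Proof of Proposition 2.** The point $z=0$ contributes $0$ to the supremum in (2). By Lemma 1 with $v=-\delta$, this supremum can therefore be restricted to a fixed ball of radius $R>2\|\delta\|_*$ for small $c$. By uniform convergence, it tends to

$$
\max_{\|z\|\le R}\big\{\langle-\delta,z\rangle-\tfrac12\|z\|^2\big\}=\tfrac12\|\delta\|_*^2 .
$$

Hence, uniformly for bounded $w$,

$$
\frac{B(\theta,c)}c=q(w)+o(1),\qquad q(w):=\langle g,w\rangle-\tfrac12\|w\|^2-\tfrac12\|\delta\|_*^2. \tag{4}
$$

As $H$ is positive definite, $\operatorname{range}\tilde H=\operatorname{range}P^{\mathsf T}$, which contains $b$. Thus $\xi^*:=\tilde H^\dagger b$ solves $\tilde H\xi^*=b$, and completing the square gives

$$
q(P\xi)=\frac\Delta2-\frac12\|P(\xi-\xi^*)\|^2\qquad\text{for all }\xi\in\mathbb R^n. \tag{5}
$$

*(a)* For $\theta=\theta_t+c\xi^*$, differentiability gives $w\to P\xi^*$. The limit follows from (4) and (5), and the increase in $J$ follows from (I).

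*(b)* Suppose that $B(\theta(c),c)/c\ge\Delta/2+\kappa$ for some $\kappa>0$ along a sequence $c\downarrow0$. Since $h_c\ge0$ and $\Delta+\|\delta\|_*^2\ge0$, identity (2) gives $\langle g,w\rangle-h_c(w)\ge\kappa+o(1)$. By Lemma 1 with $v=g$, the vectors $w$ are bounded, so a subsequence converges to some $\bar w$.

Under either hypothesis, $\bar w\in\operatorname{range}P$. For a regular parameterization this is the definition. If $\theta(c)-\theta_t=O(c)$, it follows from $w=P(\theta(c)-\theta_t)/c+o(1)$. Now (4) gives $q(\bar w)\ge\Delta/2+\kappa$, contradicting (5).

*(c)* Here $h_c=\frac12\|\cdot\|^2$ and $w\in\operatorname{range}P$ for every $\theta$ and $c$. So (2) and (5) give $B(\theta,c)/c\le q(w)\le\Delta/2$. The equivalence follows by combining this with (a). ∎

### C.2 Proof of Proposition 3

The bound on $e_t$ is the usual PL argument [7, 8]. By smoothness, each inner step raises $\ell_t$ by at least $\|\nabla\ell_t\|_2^2/(2L)\ge\frac\mu L(\ell_t^*-\ell_t)$. Since $\ell_t(\theta_t)=0$, we get $e_t\le(1-\mu/L)^{m_a}\ell_t^*\le e^{-\mu m_a/L}\ell_t^*$.

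Inequality (I) at $\theta_{t+1}$ reads $\ell_t^*\le J(\pi_{t+1})-J(\pi_t)+\epsilon_t+e_t$. Summing over $t$,

$$
\sum_{t=0}^{T-1}\ell_t^*\le J(\pi^*)-J(\pi_0)+\sum_{t=0}^{T-1}(\epsilon_t+e_t).
$$

Dividing by $\zeta T$ and taking expectations gives (3), provided that $\ell_t^*\ge G_t/\zeta$. We check this in each case.

*(a)* Let $u:=\bar\pi^{\,\zeta/2}_{t+1}-\pi_t$. Comparing the maximizer with the feasible point $\pi_t$ gives $\langle g,u\rangle\ge2h(u)/\zeta$. Hence $\ell_t^*\ge\langle g,u\rangle-h(u)/\zeta\ge h(u)/\zeta=G_t/\zeta$.

*(b)* Let $u:=\bar\pi^{\,\zeta}_{t+1}-\pi_t$. First-order optimality along the segment from the maximizer to $\pi_t$ gives

$$
\zeta\langle g,u\rangle\ge\langle\nabla\Phi(\pi_t+u)-\nabla\Phi(\pi_t),u\rangle=h(u)+G_t .
$$

Hence $\ell_t^*=\langle g,u\rangle-h(u)/\zeta\ge G_t/\zeta$. ∎

## D Proofs for Sec. 5

**Proof of Proposition 4.** Write $p_t:=p(\theta_t)$. Here $D_\Phi$ is the Kullback–Leibler divergence, $H^{-1}=p_t(1-p_t)$ and $\Phi^*(y)=\log(1+e^y)$. By (1),

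$$
h^*(v)=\log(1-p_t+p_te^v)-p_tv .
$$

*(a)* We have $\Delta=\frac9{100}(\frac19-\frac49)=-\frac3{100}$. The logarithm in $h^*(-c\delta)$ is negative, so $\epsilon_t<p_t\delta=\frac1{15}$. For $c=20$ we have $\zeta=10$. Since $D_\Phi(\frac12,\frac1{10})=\log\frac53<0.52$,

$$
B(\tfrac12,20)>\tfrac13\cdot\tfrac25-0.052-\tfrac1{15}>0 .
$$

*(b)* Since $P=0$, we have $\Delta=-\frac1{36}$. At the same policy $p_t=\frac12$, the tabular parameterization has $\Delta=\frac1{12}$. By Proposition 2(a), the policy $\frac12+\frac c6$ makes the bound positive for small $c$. The bound depends on $\theta$ only through $p(\theta)$, and our model is a homeomorphism from $\mathbb R$ onto $(0,1)$. It therefore realizes these policies with $\theta(c)\to0$.

*(c)* Since $g=\delta$, we have $\Delta=0$. Using $h^*(v)=\frac9{200}v^2+\frac3{250}v^3+O(v^4)$ and $\zeta=c-\frac{c^2}{20}+O(c^3)$,

$$
\begin{aligned}
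\sup_\theta B(\theta,c)&=\frac{h^*(\zeta/2)}\zeta-\frac{h^*(-c/2)}c\\
&=\frac9{800}(\zeta-c)+\frac3{2000}(\zeta^2+c^2)+O(c^3)
=\frac{39}{16000}c^2+O(c^3),
\end{aligned}
$$

which is positive for small $c$. ∎

**Proof of Proposition 5.** Here $\zeta=1$, $\delta=-g$ and $1\le\Phi''\le3$. Thus $J+\frac1\eta\Phi$ is convex, and $\ell_0$ is $3$-smooth and $1$-strongly concave, hence PL. Since $\Phi'(0)=0$ and $\Phi'(3)=g$, we have $\bar\pi_1^{\,\zeta}=3$. The left side of (3) is therefore $h(3)=10-\cos3>10.9$.

On the other hand, $h(u)=u^2+1-\cos u\ge u^2$, so $h^*(v)\le v^2/4$. As $0<g<6.15$, this gives $\epsilon_0\le cg^2/4<10.5$. Since $J$ is constant, the right side of (3) is less than $10.5+e_0$, and $e_0\to0$ as $m_a\to\infty$. ∎
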